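# Decision Making with the Weak Sure-Thing Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy showed that parallel lists of axioms lead to linear utility for probability and to binary utility for possibility, and they mixed the two for partially consonant belief functions. This paper determines what such axioms imply when no uncertainty calculus is given in advance. We characterize all continuous monotone preferences on a finite frame that can be folded back on every event. With countably many exceptions, each utility level either lies in a layer on which utility is additive, or is decided by a possibilistic threshold test, or involves only two states. This extends Debreu's additive representation theorem to the weak sure-thing principle, without strict monotonicity or symmetry. We also derive a closed form that generalizes binary utility, and show that the translation invariant rules on three or more states are exactly the linear, entropic and possibilistic ones.

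## 1 Introduction

Much of the appeal of expected utility comes from folding back. A part of a decision tree can be evaluated separately and replaced by a single prize. Any theory of decision for non-probabilistic uncertainty has to say how much of this property it keeps.

Giang and Shenoy [11, 12] showed that probability has no monopoly on it. Ordering, continuity, monotonicity and substitutability give linear utility if compound lotteries are reduced by the probability calculus. They give binary utility, which uses maxima in place of sums, if the reduction follows the possibility calculus. For Walley's partially consonant belief functions (pcb) [17], these authors obtain an expectation of binary utilities [12].

In each of these results the calculus is an input. This leaves a basic question. Are probability and possibility two examples among many, and in what ways can they be combined while folding back is retained?

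Debreu's theorem [4] answers the question under the strict form of the sure-thing principle: only sums are possible. But the strict form excludes possibility theory, where a common prize can turn a strict preference into indifference. Folding back requires only that a strict preference is never *reversed*. The classifications we know of under this weak condition treat the states symmetrically [7, 9, 15]. They therefore do not cover a decision maker who finds one state more plausible than another.

In this paper we solve the problem on an arbitrary finite frame. The solution is organized by levels of utility. Wherever three or more states matter, either utilities are added across all the states or each state is compared with its own threshold. The two methods can alternate from one range of utility to the next, but they cannot share a level, apart from countably many exceptional ones.

The paper is organized as follows. Section 2 lists the axioms. Section 3 states and proves the representation theorem. Section 4 derives the closed form and the translation invariant rules. Section 5 gives examples, Section 6 discusses related work, and Section 7 concludes.

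## 2 Folding Back

Let $\Theta=\{1,\dots,n\}$ be the set of states and $[0,1]$ the set of prizes. An act is a point of $X=[0,1]^\Theta$. For an event $A$, let $X_A=[0,1]^A$. A *context* for $A$ is a point of $X_{\Theta\setminus A}$. A number also denotes the corresponding constant vector, and $\vee,\wedge$ are coordinatewise maximum and minimum. We consider a preference $\succeq$ on $X$ with the following properties.

L1 (Ordering) $\succeq$ is complete and transitive.

L2 (Continuity) The upper and lower contour sets of every act are closed.

L3 (Monotonicity) If $x\ge x'$ then $x\succeq x'$. A larger constant is strictly preferred to a smaller one.

L4 (Substitutability) For every event $A$ and $x\in X_A$ there is a prize $c$ such that $(x,y)\sim(c,y)$ for all contexts $y$.

Since we work with acts, no rule for reducing compound lotteries is needed. Axioms L1–L3 say that $\succeq$ is represented by a continuous nondecreasing *certainty equivalent* $F$, with $F(c,\dots,c)=c$.

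More generally, call any continuous nondecreasing $F:X\to[0,1]$ with $F(0)=0$ and $F(1)=1$ a *rule*. Write $F_A(x,y)$ for its value at $x\in X_A$ in context $y$, and $F_i(c,y)$ when $A=\{i\}$. A rule *folds back* if for all $A,x,x',y,y'$,

$$F_A(x,y)>F_A(x',y)\ \Longrightarrow\ F_A(x,y')\ge F_A(x',y'). \tag{1}$$

This is the weak sure-thing principle, and it is equivalent to L4. Indeed, L4 and monotonicity give (1). Conversely, assume (1). The prizes that are at least as good as $x$ in every context, and those that are at most as good, form two nonempty closed sets covering $[0,1]$. These sets must meet.

**Theorem 1 (Debreu 1960 [4])** *Let $F$ be continuous and strictly increasing in each of $n\ge3$ variables on a product of intervals. Suppose (1) holds with a strict conclusion. Then $F$ is a strictly increasing function of a sum $\sum_i u_i(x_i)$ of continuous functions. The $u_i$ are unique up to additive constants and a common positive factor.*

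Binary utility [11] lies outside this theorem. It ranks acts by the pair

$$\Big\langle \max_i \pi_i\lambda(x_i),\ \max_i\pi_i\rho(x_i)\Big\rangle, \tag{2}$$

where $\pi$ is a possibility distribution and $\langle\lambda(c),\rho(c)\rangle$ is the binary utility of prize $c$. It satisfies (1), but not the strict version.

## 3 Layered Utility

### 3.1 The representation theorem

Extend a rule $F$ to $\mathbb R^\Theta$ by moving each coordinate to the nearest point of $[0,1]$. A level $t\in(0,1)$ is *regular* if $F(x)=t$ implies $F(x-\varepsilon)<t<F(x+\varepsilon)$ for all $\varepsilon>0$. At any other level, $F^{-1}(t)$ has interior points in $\mathbb R^\Theta$. So all but countably many levels are regular.

A pair of prizes $c<c'$ in state $i$ *crosses* $t$ if $F_i(c,y)<t<F_i(c',y)$ for some $y$. State $i$ is *essential* at $t$ if the pair $0,1$ crosses $t$. A prize $c$ is a *pivot* of state $i$ if $c',c''$ crosses $t$ whenever $c'<c<c''$. A regular level $t$ is

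- *disjunctive* if $\{x\in X:F(x)\le t\}=\{x\in X:x\le e\}$ for some $e\in X$;
- *conjunctive* if $\{x\in X:F(x)\ge t\}=\{x\in X:x\ge d\}$ for some $d\in X$;
- *bilateral* if exactly two states are essential.

The first two are the threshold tests performed by (2).

An interval $J=(a,b)\subseteq(0,1)$ is an *additive layer* if

$$\operatorname{med}(a,F(x),b)=\Phi\Big(\sum_i u_i(x_i)\Big)\quad\text{for all }x\in X. \tag{3}$$

Here $u_i:[0,1]\to[-\infty,\infty]$ and $\Phi:[-\infty,\infty]\to[a,b]$ are continuous and nondecreasing, and $\Phi$ is onto. No two different states may take opposite infinite values, so the sum is defined and continuous.

**Theorem 2** *A rule $F$ folds back iff it has a family of disjoint additive layers with the following properties.*

R1 (Types) *Every regular level outside the layers is disjunctive, conjunctive or bilateral.*

R2 (Absorption) *If such a level is disjunctive, then $F(x)=F(x\vee e)$ whenever $x_i=e_i<1$ for some $i$. If it is conjunctive, then $F(x)=F(x\wedge d)$ whenever $x_i=d_i>0$ for some $i$. If it is bilateral, then fixing an essential state at a pivot makes $F$ independent of the inessential states.*

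R3 (Proportionality) *Let $(a,b)$ and $(a',b')$ be layers with $b\le a'$ and with utilities $u_i$ and $v_i$. Let $I_i$ be the interval on which both $u_i$ and $v_i$ are finite. If $u_i+v_i$ is nonconstant on $I_i$ for at least two states of an event $A$, then for some $\kappa\in[0,1]$ the function $\sum_{i\in A}\big((1-\kappa)u_i-\kappa v_i\big)$ is constant on*

$$Y_A=\{y\in X_A: F_A(y,0)<b,\ F_A(y,1)>a'\}.$$

R1 is the main assertion. R2 and R3 say how the pieces fit together. Bilateral levels cannot be omitted, since every rule on two states folds back.

The theorem does not need a common prize scale. Let $G$ be continuous on a product of compact connected metric spaces and satisfy (1). Take a dense sequence of contexts $y^m$ for state $i$. Then $\sum_m2^{-m}G_i(c,y^m)$ represents the order that $G$ induces on the $i$th factor. So $G$ is a continuous nondecreasing function of these $n$ real indices, and Theorem 2 applies to that function after rescaling.

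The proof occupies the rest of this section. By *duality* we mean replacing $F(x)$ with $1-F(1-x)$.

### 3.2 Ties

Fix a regular level $t$. Two prizes in state $i$ are *tied* if $F_i(c,y)=F_i(c',y)=t$ for some $y$. They are *equivalent* if $F_i(c,y)-t$ and $F_i(c',y)-t$ have the same sign for every $y$.

**Lemma 1** *(a) For any rule, if $c<c'$ does not cross $t$, then all prizes in $(c,c')$ are equivalent. In particular, the sign of $F-t$ does not depend on inessential states. (b) If $F$ folds back, a tied pair does not cross $t$.*

**Proof:** (a) Suppose $c<\gamma<\gamma'<c'$ and $F_i(\gamma,y)\le t<F_i(\gamma',y)$. For small $\varepsilon$ we have $F_i(\gamma-\varepsilon,y-\varepsilon)<t<F_i(\gamma',y-\varepsilon)$, so $c,c'$ crosses $t$. The other case is dual. For the last assertion use the pair $-1,2$.

(b) Suppose $y$ ties the pair and $y'$ makes it cross. Then $y$ is strictly better than $y'$ at $c$ and strictly worse at $c'$. This violates (1) for $\Theta\setminus\{i\}$. ∎

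From now until Section 3.5, $F$ folds back. Define, coordinatewise,

$$\underline x(t)=\inf\{x\in X:F(x)>t\},\qquad \overline x(t)=\sup\{x\in X:F(x)<t\}.$$

State $k$ *spans* $[s,r]\subset(0,1)$ if $F_k(0,y)<s$ and $F_k(1,y)>r$ for some $y$. The interval $[s,r]$ is *linked* if three states span it and

$$F(\underline x(r))<s,\qquad F(\overline x(s))>r.$$

Subintervals of a linked interval are linked. Let $\Lambda$ be the set of all $t$ for which $[t,t]$ is linked. Since $\underline x$ is right continuous and $\overline x$ is left continuous, every $t\in\Lambda$ is interior to a linked interval. Thus $\Lambda$ is open. Its components will be the layers.

**Lemma 2** *At a regular level $t\in\Lambda$, tied prizes are equivalent.*

**Proof:** Call a pair $c<c'$ in state $i$ *sharp* if $F_i(c,y)<t=F_i(c',y)$ for some $y$. We first observe that

$$\text{if } w \text{ ties a sharp pair } c<c', \text{ then } F_i(c',w-\varepsilon)=t \text{ for small }\varepsilon>0. \tag{4}$$

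Indeed $F_i(c,w-\varepsilon)>F_i(c,y)$, so (1) gives $F_i(c',w-\varepsilon)\ge F_i(c',y)=t$.

Suppose $c<c'$ in state 1 are tied by $w$ but are not equivalent. We may take all these prizes in $[0,1]$. By Lemma 1(b) and duality, we may assume that the pair is sharp.

Choose $e\ge(c',w)$ maximal in $\{x\le2:F(x)\le t\}$, and put $M=\{i:e_i<2\}$. By (4) and regularity, $F_1(c'+\delta,w)>t$ for all $\delta>0$. Hence $e_1=c'$, and $e_{-1}$ also ties the pair. We have $|M|\ge2$, because $M=\{1\}$ would contradict regularity at $(c,e_{-1})$.

By (4) applied to $e_{-1}$, the pair $e_l-\varepsilon,e_l$ is tied in every state $l$ when $\varepsilon$ is small. By Lemma 1, there is a largest nonempty interval $G_l=(d_l,e_l)$ of equivalent prizes. Regularity gives $F<t$ on the box $B=\prod_lG_l$.

For $j\in M$ and $\delta>0$, maximality gives $F_j(e_j+\delta,e_{-j}-\eta)>t$ for small $\eta$. By equivalence, the same inequality holds in every context from $\prod_{l\ne j}G_l$. Letting $\delta\to0$, we obtain

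$$F=t\ \text{ on the closed face } x_j=e_j \text{ of } B,\quad\text{for each } j\in M. \tag{5}$$

Suppose $d_l>-\infty$ and $M\setminus\{l\}$ contains distinct states $i,j$. Pick $z\in B$. The pair $z_i,e_i$ is sharp by (5). It is also tied by the context $w'$ obtained from $z_{-i}$ by putting $e_j$ in state $j$ and $d_l$ in state $l$. By (4), $F_i(e_i,w'-\eta)=t$ for small $\eta$. Raising coordinate $l$ to $e_l$ keeps this act below $e$. So $d_l-\eta$ and $e_l$ are tied, which contradicts the maximality of $G_l$.

Therefore $d_l=-\infty$ whenever $|M\setminus\{l\}|\ge2$. States outside $M$ are thus inessential. Hence $|M|\ge3$, and every $d_l$ equals $-\infty$. By (5), $F(x)\ge t$ as soon as $x_j\ge e_j$ for some $j\in M$. So $\overline x(t)\le e$ and $F(\overline x(t))\le t$, contrary to $t\in\Lambda$. ∎

For regular $t\in\Lambda$, let $T_i$ be the compact interval of $i$th coordinates of the acts in $X$ with $F=t$. By Lemma 2, every equivalence class in $T_i$ has the form $\{c:F_i(c,y)=t\}$. In particular it is a closed interval.

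**Lemma 3** *Let $t\in\Lambda$ be regular, let $A$ contain two essential states $j,l$, and let $F_A(0,z)<t<F_A(1,z)$. Then the $j$th coordinates of the solutions of $F_A(y,z)=t$ fill more than one class. Any two solutions give the same value of $F$ in every context.*

**Proof:** Write $H(\gamma,w)$ for the value with $\gamma$ in state $j$, $w$ on $A\setminus\{j\}$ and $z$ outside $A$. The coordinates in question form the interval

$$[c,c']=\{\gamma\in[0,1]:H(\gamma,0)\le t\le H(\gamma,1)\},$$

which is a union of classes. Suppose it is a single class. If $c>0$, then $H(c,1)=t$ and so $H(c',1)=t$. This forces $c'<1$, and hence $H(c',0)=t$. Then $0$ and $1$ are tied in state $l$, which is impossible. So $c=0$, and dually $c'=1$. But then $j$ is inessential. This proves the first assertion.

By Sierpiński's theorem, a compact interval has no countable partition into two or more nonempty closed sets. So there are uncountably many classes in $[c,c']$. Some solution $y^*$ therefore has $y_j^*\in(0,1)$ alone in its class.

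In context $z$, raising $y_j^*$ by $\varepsilon$ makes $y^*$ strictly better than every solution, and lowering it makes $y^*$ strictly worse. Apply (1) and let $\varepsilon\to0$. ∎

### 3.3 Additivity at one level

We use a nearby level as a measuring rod for building standard sequences.

**Lemma 4** *For every regular $t\in\Lambda$ there are continuous nondecreasing $u_i:[0,1]\to\mathbb R$ such that $F(x)-t$ has the sign of $\sum_iu_i(x_i)$ on $X$.*

**Proof:** Let $E$ be the set of essential states, and assume $1\in E$. Put $u_i=0$ outside $E$ and hold those coordinates fixed.

*Step 1: the quotient.* For $i\in E$, the interval $T_i$ has more than one class by Lemma 3. Collapsing the classes gives an ordered space $Q_i$ isomorphic to $[0,1]$. The sign of $F-t$ defines a nondecreasing function $g$ on $\prod_EQ_i$. Its positive and negative sets are open. By Lemma 2, no two distinct zeros of $g$ are comparable.

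Let $S$ be the set of zeros whose coordinates are all interior. We need two facts.

(i) Every interior $c\in Q_i$ is a coordinate of a point of $S$. Indeed, the top of $Q_i$ occurs in a zero. So $g<0$ when $c$ is accompanied by bottom elements. Dually, $g>0$ when it is accompanied by top elements. Join these two points by a segment.

(ii) Let $x\in S$ and hold all coordinates except $i,j$ fixed. Then the zeros near $x$ form the graph of a decreasing homeomorphism between neighborhoods of $x_i$ and $x_j$. This follows from the openness and incomparability just noted.

*Step 2: grids.* Let $O_i\subset T_i$ be the preimage of the interior of $Q_i$, and take compact intervals $C_i\subset O_i$. For regular $r>t$ close to $t$ we have $r\in\Lambda$ and, by (i),

$$F_i(c,0)<t<r<F_i(c,1)\quad\text{for } c\in C_i.$$

Call $c<c'$ in $C_i$ a *step* if $F_i(c,y)=t$ and $F_i(c',y)=r$ for some $y$. The ends of a step are inequivalent. Moreover,

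$$\operatorname{sign}(F_i(c,y')-t)=\operatorname{sign}(F_i(c',y')-r)\quad\text{for all }y'. \tag{6}$$

To see this, apply Lemma 3 to $\Theta\setminus\{i\}$ at levels $t$ and $r$. It shows that the two sides vanish together. Opposite signs are excluded by (1).

Start at $\min C_i$ and take steps as long as possible. By uniform continuity this produces a finite grid.

Fix inequivalent $\gamma<\gamma'$ in $C_i$ and a context $y$ with $F_i(\gamma,y)=t$. Then $F_i(\gamma',y)>t$. We claim that the grid meets $[\gamma,\gamma']$ once $r<F_i(\gamma',y)$. If $c<\gamma$ is a grid point and $F_i(c,y')=t$, then $F_i(\gamma,y')\ge t$. By (1) or Lemma 3, $F_i(\gamma',y')\ge F_i(\gamma',y)>r$. So a step from $c$ exists, and every such step ends below $\gamma'$. This proves the claim.

Index the product of the grids by integer vectors $k$, and let $1_i$ be the $i$th unit vector. By (6), the signs of $F-t$ at $k+1_i$ and at $k+1_j$ both equal the sign of $F-r$ at $k+1_i+1_j$. Hence, on the grid, the sign of $F-t$ is a nondecreasing function of $\sum_ik_i$. This function vanishes at most once, because the ends of a step are not tied.

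Let $\nu_i(c)$ be the index of the last grid point not above $c$. Rounding up and down to the grid shows that

$$\Big|\sum_{i\in E}\big(\nu_i(x_i)-\nu_i(x_i')\big)\Big|\le n \tag{7}$$

for any two acts of level $t$ within the range of the grids.

*Step 3: the limit.* Take a sequence of grids with $C_i\uparrow O_i$ and $r\downarrow t$. Fix inequivalent $\gamma<\gamma'$ in $O_1$. By Step 2, $D=\nu_1(\gamma')-\nu_1(\gamma)$ tends to infinity. Along a free ultrafilter, define

$$\mu_i(c,c')=\lim\frac{\nu_i(c')-\nu_i(c)}{D}\in[0,\infty]\qquad(c\le c').$$

This function is additive over adjacent intervals. It vanishes within a class, so it is defined on the interior of $Q_i$. By (7), it is preserved by the homeomorphisms in (ii).

Attach two data to each interior point: the infimum of $\mu_i$ over its neighborhoods, and whether some neighborhood has $\mu_i=0$. By (ii), all coordinates of a point of $S$ have the same data. We can move two coordinates along $S$ while a third stays fixed. By (i), the data are therefore locally constant. So they are the same at all interior points of all the $Q_i$.

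Since $\mu_1(\gamma,\gamma')=1$, the common infimum is zero and no neighborhood is null. Hence $\mu_i(c,c')=u_i(c')-u_i(c)$ for a finite, continuous, strictly increasing $u_i$ on the interior of $Q_i$.

By (7), $\sum u_i$ is constant on $S$, and we normalize the constant to zero. An interior point with $g>0$ lies above a point of $S$, namely one on the segment to the bottom corner. With the dual statement, this gives $g=\operatorname{sign}\sum u_i$ in the interior.

*Step 4: the boundary.* Suppose $u_i$ is unbounded above. By (i), some other $u_j$ is unbounded below. For any interior values of the remaining coordinates, we can then move along $S$ toward the top of $Q_i$ and the bottom of $Q_j$. The limits are zeros of $g$. Varying a third coordinate gives comparable zeros, a contradiction. Dually, each $u_i$ is bounded below.

So $u_i$ extends continuously to $Q_i$. A point with sum zero is a limit of points of $S$, and hence is a zero of $g$. Incomparability now gives $g=\operatorname{sign}\sum u_i$ on all of $\prod Q_i$.

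Finally, pull $u_i$ back to $T_i$ and extend it continuously, strictly increasing outside $T_i$. If $\max T_i<1$, then $F_i(\max T_i,0)=t$. So both signs are positive whenever $x_i>\max T_i$. The case $x_i<\min T_i$ is dual. ∎

### 3.4 From levels to layers

The next lemma is used both to glue levels and to compare layers.

**Lemma 5** *Let $u_i,v_i$ be continuous nondecreasing real functions on intervals $I_i$, with at least two of the $u_i+v_i$ nonconstant. Put $U=\sum u_i$ and $V=\sum v_i$ on $\prod I_i$. Let $Y=\{U<\theta,\ V>\theta'\}$ be nonempty, where $\theta,\theta'$ may be infinite. Say that $x$ opposes $x'$ if $U(x)>U(x')$ and $V(x)<V(x')$. The following are equivalent.*

*(a) No point of $Y$ opposes a point of $Y$.*

*(b) No point of $\prod I_i$ opposes a point of $Y$.*

*(c) $(1-\kappa)U-\kappa V$ is constant on $Y$ for some $\kappa\in[0,1]$.*

*In that case each $(1-\kappa)u_i-\kappa v_i$ is constant on the $i$th projection of $Y$. If $u_i+v_i$ is nonconstant, it is nonconstant on that projection.*

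**Proof:** Both (b) and (c) imply (a), so assume (a). The functions $u_i,v_i$ are nondecreasing 1-Lipschitz functions of $\omega_i=u_i+v_i$. Use the nonconstant $\omega_i$ as coordinates. Then $Y$ is relatively open, which gives the last assertion.

On $Y$, both $U$ and $V$ are functions of $\sigma=\sum\omega_i$. So $Y$ is open and closed in each convex section $\{\sigma=\text{const}\}$, and it is a union of such sections. Also, $x\le y\le z$ with $x,z\in Y$ implies $y\in Y$. It follows that $Y=\{\sigma\in\Gamma\}$ for an interval $\Gamma$.

Suppose $x$ opposes $x'\in Y$. Move $x$ toward $x\wedge x'$ or $x\vee x'$ until it has the same $\sigma$ as $x'$. It still opposes $x'$ and now lies in $Y$. This contradiction proves (b).

On $Y$ we have Pexider's equation $\sum u_i(\omega_i)=h(\sigma)$. Near an interior point,

$$h(\sigma+\delta)-h(\sigma)=u_i(\omega_i+\delta)-u_i(\omega_i).$$

Varying another coordinate shows that the left side is locally independent of $\sigma$. So $h$ is affine on $\Gamma$, with some slope $\kappa\in[0,1]$. Each $u_i$ has slope $\kappa$ on the projection of the convex set $Y$. This proves (c) and the remaining assertion. ∎

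For $s\le r$ define the relatively open intervals

$$Z_j^{sr}=\{c\in[0,1]:F_j(c,0)<s,\ F_j(c,1)>r\},\qquad Z_j^t=Z_j^{tt}.$$

Thus $Z_j^{sr}=Z_j^s\cap Z_j^r$, and this set lies in $Z_j^t$ for $s\le t\le r$.

**Lemma 6** *Let $[s,r]$ be linked, with regular ends, and let $u_j$ and $v_j$ represent $s$ and $r$ as in Lemma 4. Then every $Z_j^{sr}$ is nonempty, and for one $\alpha>0$ each $u_j-\alpha v_j$ is constant on $Z_j^{sr}$. Some $u_j$ is nonconstant on $Z_j^{sr}$.*

**Proof:** Let $k$ span $[s,r]$, and let $Y$ be the set of contexts in which it does so. With sums over $\Theta\setminus\{k\}$,

$$Y=\{U<-u_k(0),\ V>-v_k(1)\}.$$

Every context in $Y$ can be completed to an act of level $s$ and to an act of level $r$. An opposing pair in $Y$ would therefore violate (1). So Lemma 5 applies and gives a number $\kappa$.

For $j\ne k$, the $j$th projection of $Y$ is $Z_j^{sr}$. One inclusion is clear. For the other, comparison with a point of $Y$ and (1) show that the open sets $\{F_k(0,\cdot)<s\}$ and $\{F_k(1,\cdot)>r\}$ cover all contexts. If $c\in Z_j^{sr}$, both meet the connected slice $\{y_j=c\}$. So they intersect in that slice.

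Suppose $\kappa=0$. Then $U$ is constant on $Y$, so a point of $Y$ can be raised to $1$ without leaving $Y$. Since $\inf Z_j^{sr}=\underline x_j(r)$, we get $u_j(\underline x_j(r))=u_j(1)$ for all $j\ne k$. Thus $F(\underline x(r))-s$ has the sign of $F_k(\underline x_k(r),1)-s$, which is at least $r-s$. This contradicts linkedness. Dually, $\kappa\ne1$.

Repeat the argument with a second spanning state, so as to cover $j=k$. For a third spanning state $j$, the function $u_j+v_j$ is nonconstant on $Z_j^{sr}$. Hence the two values of $\kappa$ agree. Take $\alpha=\kappa/(1-\kappa)$. ∎

**Lemma 7** *Every component $J=(a,b)$ of $\Lambda$ is an additive layer. At least three of its $u_j$ are nonconstant, and $u_j$ is finite on $Z_j=\{c:F_j(c,0)<b,\ F_j(c,1)>a\}$.*

**Proof:** Choose regular levels $t_m$, $m\in\mathbb Z$, increasing from $a$ to $b$, with each $[t_m,t_{m+1}]$ linked.

No prize $c$ satisfies $t_m\le F_j(c,0)\le F_j(c,1)\le t_{m+1}$, since a point of $Z_j^{t_mt_{m+1}}$ would be both below and above $c$. It follows that

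$$Z_j=\bigcup_mZ_j^{t_m},\qquad Z_j^t\subseteq Z_j^{t_m}\cup Z_j^{t_{m+1}}\quad(t_m\le t\le t_{m+1}).$$

By Lemma 6, we can rescale and shift the representations at the $t_m$ so that consecutive ones agree on their overlaps. The overlap of any two of the $Z_j^{t_m}$ lies in all the intermediate ones. So the representations define one continuous nondecreasing $u_j:Z_j\to\mathbb R$. Put $U=\sum u_j$.

For regular $t\in(t_m,t_{m+1})$, apply Lemma 6 to $[t_m,t]$ and to $[t,t_{m+1}]$. The two affine relations both hold on the sets $Z_j^{t_mt_{m+1}}$, so they coincide. Thus every regular $t\in J$ has a number $\varphi(t)$ with

$$\operatorname{sign}(F-t)=\operatorname{sign}(U-\varphi(t))\quad\text{on }\prod_j\operatorname{cl}Z_j^t. \tag{8}$$

Let $x\in\prod Z_j$ and $F(x)<t$. Then $x\vee\underline x(t)$ lies in the box in (8). It has $F\le t$, because a raised coordinate satisfies $F_j(\underline x_j(t),1)=t$. With the dual argument we obtain, on $\prod Z_j$,

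$$F(x)<t\Rightarrow U(x)\le\varphi(t),\qquad F(x)>t\Rightarrow U(x)\ge\varphi(t). \tag{9}$$

The function $\varphi$ is strictly increasing. Indeed, given regular $t<r$ in $J$, Lemma 4 provides $x\in\prod Z_j^t$ of level $t$. For small $\varepsilon$, (8) and (9) give $\varphi(t)<U((x+\varepsilon)\wedge1)\le\varphi(r)$.

Define $\Phi(\theta)=\sup(\{a\}\cup\{t:\varphi(t)\le\theta\})$. It is nondecreasing and its range is dense in $[a,b]$, so it is continuous and onto. By (9), equation (3) holds on $\prod Z_j$.

Extend $u_j$ by its limits at the ends of $Z_j$, and keep it constant beyond them. A coordinate above $Z_j$ forces $F\ge b$, and a coordinate below $Z_j$ forces $F\le a$. So two different states cannot take opposite infinite values. Equation (3) extends to $\prod\operatorname{cl}Z_j$ by continuity. Moving a coordinate further out changes neither side. ∎

### 3.5 Proof of Theorem 2

*Necessity.* Take the components of $\Lambda$ as the layers, and let $t\notin\Lambda$ be regular.

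If $F(\underline x(t))\ge t$, regularity shows that $t$ is conjunctive with $d=\underline x(t)$. If $F(\overline x(t))\le t$, it is disjunctive. Otherwise at most two states are essential. A level with one essential state is conjunctive by Lemma 1(a). This proves R1.

Let $t$ be disjunctive, $e_i<1$ and $j\ne i$. On the event $\{i,j\}$, the pair $(e_i+\varepsilon,0)$ is strictly better than $(e_i,e_j)$ in context $0$. By (1) and continuity, $(e_i,0)$ and $(e_i,e_j)$ give the same value in every context. Raising one coordinate at a time gives R2. The conjunctive case is dual.

Let $t$ be bilateral with essential states $i,j$, and let $c$ be a pivot of $i$. Compare $c+\varepsilon$, with $0$ on the inessential states, to $c-\varepsilon$, with $1$ on them. By Lemma 1(a), the first is strictly better for some prize in state $j$. Again (1) and continuity give R2.

For R3, the set $Y_A$ lies in $\prod_AI_i$ and has the form used in Lemma 5. Every point of $Y_A$ can be completed to an act of any regular level $t$ in either layer. For such $t$ the set $\Phi^{-1}(t)$ is a single point, since otherwise $F^{-1}(t)$ would have interior. An opposing pair in $Y_A$ would therefore violate (1). Lemma 5 gives R3.

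*Sufficiency.* Suppose R1–R3 hold and (1) fails. Then there are $x,x'\in X_A$ and regular levels $s,r$ with

$$F_A(x,y)>s>F_A(x',y),\qquad F_A(x,y')<r<F_A(x',y'). \tag{10}$$

First let $s$ lie outside the layers. If it is disjunctive, then $x'\le e_A$, and $x_i>e_i$ for some $i\in A$. Let $z\in X_A$ equal $e_i$ in state $i$ and $0$ elsewhere. By R2,

$$F_A(x',y')\le F_A(e_A,y')=F_A(z,y')\le F_A(x,y'),$$

contrary to (10). The conjunctive case is dual.

If $s$ is bilateral, (10) and Lemma 1(a) show that $A$ contains exactly one essential state $i$. Keep the other essential state as in $y$, and let $c$ be the least prize in state $i$ that gives $F\ge s$. Then $x_i'<c\le x_i$, and $c$ is a pivot by Lemma 1(a). By R2, replacing both $x_i'$ and $x_i$ by $c$ gives equal values in context $y'$. This again contradicts (10).

By symmetry, both $s$ and $r$ lie in layers. By (3) the layers are different, and we may assume that the layer of $s$ is the lower one. In the notation of R3, $x'\in Y_A$ and $x$ opposes $x'$.

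The only infinite values that can occur at $x$ are $u_i=+\infty$ and $v_i=-\infty$. Move such coordinates to the nearest end of $I_i$. Both strict inequalities persist, and by continuity they survive a further small move into $\prod_AI_i$.

If at most one $u_i+v_i$ with $i\in A$ is nonconstant on $I_i$, opposition is impossible. Otherwise it contradicts R3 and Lemma 5(b). This completes the proof. ∎

## 4 A Generalized Binary Utility

For a certainty equivalent, the layers can be assembled into a closed form. A *t-conorm* on $[0,p]$ is a commutative, associative, nondecreasing operation with identity $0$. A *t-norm* on $[q,1]$ is such an operation with identity $1$. A layer $(a,b)$ is *led* by state $k$ if $x_k\le a$ forces $F(x)\le a$ and $x_k\ge b$ forces $F(x)\ge b$.

**Theorem 3** *Let $\succeq$ satisfy L1–L4, with certainty equivalent $F$. There are $0\le p\le q\le1$, a continuous t-conorm $\oplus$ on $[0,p]$ and a continuous t-norm $\otimes$ on $[q,1]$ such that*

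$$\min(F(x),p)=\bigoplus_if_i(x_i),\qquad \max(F(x),q)=\bigotimes_ig_i(x_i), \tag{11}$$

*where $f_i(c)=\min(F_i(c,0),p)$ and $g_i(c)=\max(F_i(c,1),q)$. Every regular level in $(p,q)$ either has at most two essential states or lies in a layer led by one state.*

When $p=q$, the pair in (11) determines $F$, and one of its components always equals $p$. This is the structure of the binary utility (2), with more general operations in place of the two maxima.

For a layer given by Lemma 7, put $\psi(c)=\sum_iu_i(c)$. Since $F(c,\dots,c)=c$, the function $\psi$ is strictly increasing on $[a,b]$, and $\Phi$ inverts it there.

**Lemma 8** *For each such layer, either $\psi(b)=\psi(1)<\infty$, or $F_k(b,0)=b$ for some $k$. Dually, either $\psi(a)=\psi(0)>-\infty$, or $F_k(a,1)=a$ for some $k$.*

**Proof:** Suppose $F_k(b,0)<b$ for all $k$. Then $\beta=\psi(b)$ is finite by Lemma 7, and $u_i(b)>u_i(0)$ for at least two states. We assume $\beta<\psi(1)$ and derive the contradiction $b\in\Lambda$.

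Write $U_A=\sum_Au_i$. By (1) and (3), we have the following comparison principle. If $U_A(y)>U_A(y')$, $F_A(y',0)<b$ and $F_A(y',1)>a$, then $y$ is at least as good as $y'$ in every context.

Number the states so that $u_1(b)>u_1(0)$, the number $\theta=\sum_{i\ne1}u_i(b)$ is interior to the range of $U_{\Theta\setminus\{1\}}$, and $u_2$ is nonconstant. For $R=\Theta\setminus\{1,2\}$, the function $U_R$ is nonconstant too. Let $H$ be the set of $\eta$ interior to the range of $u_2$ for which $\theta-\eta$ is interior to the range of $U_R$. It is open and nonempty.

We claim that $F(x)>b$ whenever $\eta=u_2(x_2)\in H$ and $U_\Theta(x)>\beta$. For small $\delta>0$, choose $w\in X_R$ with $U_R(w)=\theta-\eta+\delta$. Then take $r>b$ close enough to $b$. The comparison principle, applied first on $\Theta\setminus\{2\}$ and then on $\Theta\setminus\{1\}$, gives

$$F(x)\ge F(r,x_2,w)\ge F(r,\dots,r)=r>b.$$

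Its hypothesis in context $0$ holds because $u_2(0)<\eta-\delta$ and $u_1(0)<u_1(b)$, respectively. Its hypothesis in context $1$ holds because the last two acts have sums at least $\beta$.

Choose $x^*$ with sum $\beta$, with $u_2(x_2^*)\in H$, and with each nonconstant $u_i$ interior to its range. For utility vectors near that of $x^*$, we have $F>b$ if the sum exceeds $\beta$ and $F<b$ if it falls short. So three states are essential at $b$.

Raise $u_1$ by $2\varepsilon$ and lower $u_2$ by $\varepsilon$. Separately, do the same with the two states exchanged. This gives two acts with $F>b$ whose meet has $F<b$. Hence $F(\underline x(b))<b$. Dually $F(\overline x(b))>b$, and so $b\in\Lambda$. ∎

**Proof of Theorem 3:** Call a layer *lower* if $\psi(a)=\psi(0)>-\infty$. Call a level lower if it lies in a lower layer, or is disjunctive with at least three essential states. Define *upper* dually.

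Let $p$ be the supremum of the lower levels, or $0$ if there are none. Let $q'$ be the infimum of the upper levels, or $1$ if there are none. Put $q=\max(p,q')$. Neither $p$ nor $q$ lies inside a layer.

Every regular $s<p$ is lower. To see this, take a lower level $t>s$. Unless $s$ and $t$ share a layer, three states satisfy $F_i(1,0)>s$. If $s$ is outside the layers, this rules out the conjunctive and bilateral types. If $s$ is in a layer $(a,b)$, it gives $F_k(a,1)>a$ for all $k$, and Lemma 8 applies. Dually, every regular level above $q$ is upper.

Define $\oplus$ as an ordinal sum. If $c,c'$ lie in the closure of one layer $(a,b)\subseteq(0,p)$, put

$$c\oplus c'=\Phi\big(\psi(c)+\psi(c')-\psi(a)\big).$$

Otherwise put $c\oplus c'=\max(c,c')$. This is a continuous t-conorm. For each such layer, $\operatorname{med}(a,\cdot,b)$ is a homomorphism of $\oplus$, and

$$\operatorname{med}(a,f_i(c),b)=\Phi\big(\psi(a)+u_i(c)-u_i(0)\big).$$

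So $F$ and $\bigoplus f_i$ have the same truncation to $[a,b]$.

At a regular level $t<p$ outside the layers, $F(x)\le t$ iff every $f_i(x_i)\le t$. As $t\oplus t=t$, this holds iff $\bigoplus f_i(x_i)\le t$. Regular levels are dense, so the first equation in (11) follows. The second is dual.

A layer in $(p,q)$ is neither lower nor upper. Lemma 8 gives $F_k(b,0)=b$ and $F_{k'}(a,1)=a$, and monotonicity forces $k=k'$. By R1, every other regular level in $(p,q)$ has at most two essential states. ∎

If prizes are amounts of money and sure payments can be netted out, only the two classical calculi remain.

**Corollary 1** *Let $F:\mathbb R^n\to\mathbb R$ be nondecreasing and depend on at least three states. Suppose $F(0)=0$ and $F(x+c)=F(x)+c$ for all constants $c$. Then $F$ satisfies (1) iff it is one of*

$$\sum_ip_ix_i,\qquad \frac1\gamma\log\sum_ip_ie^{\gamma x_i},\qquad \max_i(x_i+\log\pi_i),\qquad \min_i(x_i-\log\pi_i),$$

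*where $p$ is a probability distribution, $\gamma\ne0$, and $\pi$ is a possibility distribution.*

**Proof:** The four forms satisfy (1). Conversely, $F$ is 1-Lipschitz in the maximum norm. Discard the states on which it does not depend. If $\{F\ge0\}$ is closed under $\wedge$, it is an orthant, and we get the last form. If $\{F\le0\}$ is closed under $\vee$, we get the third.

Otherwise, on every large cube $[-M,M]^n$, level $0$ belongs to $\Lambda$ and every state is essential there. So $0$ lies in an additive layer.

Suppose the closed interval $\{c:F_i(c,y)=0\}$ contains $[c,c']$ with $c<c'$. On a large cube, translation invariance makes $u_i$ constant on $[c+\delta,c'+\delta]$ for all small $|\delta|$. So the interval is also open, and it equals $\mathbb R$. Then $u_i$ is constant, although $i$ is essential.

By translation, $F$ is therefore strictly increasing in each variable. Applying (1) to $x-\varepsilon$ makes its conclusion strict, so Theorem 1 applies. Its uniqueness clause gives $u_i(z+c)=\alpha(c)u_i(z)+\beta_i(c)$. The continuous strictly increasing solutions are all affine, or all affine in $e^{\gamma z}$ with a common $\gamma$ [1]. These give the first two forms. ∎

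## 5 Examples

**Mixing across events.** In Ellsberg's urn, list the prizes in the order red, yellow, white. The mixed utility of [12] gives

$$F(1,0,0)=.33>.27=F(0,1,0),\qquad F(1,0,1)=.60<.67=F(0,1,1).$$

So it cannot be folded back on the event {red, yellow}, which cuts across the partition of the pcb. Theorem 2 shows that the difficulty is general. A rule that folds back has no regular level at which sums and maxima are nested in an essential way over three or more states.

**Mixing across levels.** Let $p$ be a positive probability distribution, $\pi$ a possibility distribution, and $0<a<1$. Put $F(x)=\max_i\pi_ix_i$ if this number is at most $a$. Otherwise put

$$F(x)=a+(1-a)\,\frac{\sum_ip_i(\pi_ix_i-a)^+}{\sum_ip_i(\pi_i-a)^+}.$$

The levels below $a$ are disjunctive, $(a,1)$ is a layer, and R2 holds. This rule uses both calculi and folds back on every event.

**A rule with no Bayesian approximation.** Maxima are limits of power means, so one might expect that all rules without bilateral levels are limits of expected utility. They are not. On three states, let

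$$F(x)=\begin{cases}\max(x_1,\,x_2,\,x_3/2)&\text{if }x_1,x_2\le1/2,\\ \min(x_1,\,x_2,\,(1+x_3)/2)&\text{if }x_1,x_2\ge1/2,\\ 1/2&\text{otherwise.}\end{cases}$$

This is a self-dual certainty equivalent. Each level $t<1/2$ is disjunctive with $e=(t,t,2t)$ and satisfies R2. Level $1/2$ is not regular. So $F$ folds back by Theorem 2. It makes the following strict comparisons.

| Better act | $F$ | Worse act | $F$ |
|---|---|---|---|
| $(.3,0,.2)$ | .30 | $(0,0,.5)$ | .25 |
| $(0,0,.8)$ | .40 | $(.3,0,.5)$ | .30 |
| $(1,1,.5)$ | .75 | $(.7,1,.8)$ | .70 |
| $(.7,1,.5)$ | .70 | $(1,1,.2)$ | .60 |

In each state, the better acts and the worse acts use the same four prizes. No additive utility agrees with all four comparisons, even if it is state dependent and takes values in a non-Archimedean ordered group. Hence $F$ cannot be refined by an expected utility, and it is not a pointwise limit of expected utility certainty equivalents.

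## 6 Related Works

Debreu [4] and Gorman [13] derive additivity from strict separability; see also Wakker [16]. Berton, Doldi and Maggis [2] connect the sure-thing principle with consistent conditional certainty equivalents on general state spaces, and obtain state-dependent expected utility. Binary utility falls outside these representations. Standard sequences and Pexider's equation are classical tools of this literature. The passage from local to global additivity was studied by Chateauneuf and Wakker [3]. What allows their use here is Lemma 2, which recovers the missing cancellation property one level at a time.

The closest work is that of Segal and Sobel [15]. They call condition (1) partial separability and use it to characterize the symmetric functionals min, max and sum, as well as combinations of them. Fodor and Marichal [7] describe the symmetric, continuous, nondecreasing decomposable means, defined for all numbers of arguments, and find ordinal sums. The idea of an ordinal sum goes back to the theory of ordered and topological semigroups; see Mostert and Shields [14].

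Theorem 2 assumes neither symmetry, nor replication of states, nor a semigroup operation. For a symmetric preference with $n\ge3$, Theorem 3 gives $p=q$. Bilateral levels and led layers cannot occur in that case.

Giang [9] proves that, under vacuous belief, sequential consistency leaves only the median of the worst prize, a constant and the best prize. This is the case of (11) in which $p=q$, the operations are max and min, and $f_i,g_i$ are truncations. Sequential consistency for belief functions is studied further in [10], and the pcb theory is developed in [8].

Dubois, Pap and Prade [5] obtain hybrid mixtures that are possibilistic below a threshold of plausibility and probabilistic above it. They start from a decomposable measure and a conditionally distributive pair of operations. Here the operations are derived from the preference.

Fargier and Sabbadin [6] show that the optimistic and pessimistic possibilistic criteria can be refined by expected utility. The last example of Section 5 shows that this does not extend to all rules that fold back.

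## 7 Summary and Conclusions

We have characterized the continuous monotone rules on a finite frame that fold back on every event, without assuming an uncertainty calculus. At each regular level that involves three or more states, such a rule either adds utilities or applies a possibilistic threshold test. Absorption and proportionality describe exactly how the levels can be combined. For certainty equivalents, the levels assemble into a generalized binary utility outside a band that one or two states control.

The utilities in these representations are state dependent, as they are in Debreu's theorem. Under translation invariance, with three or more relevant states, the dependence is carried by a single probability distribution or a single possibility distribution.
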